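# Where Specialists Are Born: The Exact Phase Transition of α-Rényi Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

As $\alpha$ increases from 0 to 1, the $\alpha$-Rényi loss of an ensemble moves from the average log-loss of its members to the log-loss of their mixture. Cordero-Encinar, Tyukin and Duncan showed that the best single model becomes unstable to infinitesimal spread at a generalised eigenvalue $\alpha_{\rm crit}$. Specialisation can begin much earlier, at the threshold $\alpha_\star$ of the central condition. We determine the transition at $\alpha_\star$ whenever $\alpha_\star\in(0,1)$. For arbitrary models under bounded misspecification, the gain from specialisation is at most quadratic in $\alpha-\alpha_\star$, with dimension-free constants. For regular models, we prove a limit theorem jointly in $\alpha$, the ensemble size $M$ and the sample size, together with its counterpart for the KL-regularised posterior. Mixtures need not be identifiable, and nothing is assumed about the number, position or non-degeneracy of the emerging specialists. In these models the gain is exactly quadratic to leading order, and if $\alpha_\star<\alpha_{\rm crit}$, a finite ensemble specialises with a delay of exact order $1/M$.

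## 1 Introduction

When training data are heterogeneous, several specialised predictors may serve better than one compromise. Predictively oriented posteriors [13] exploit this by scoring a distribution over parameters through its mixture. The $\alpha$-Rényi framework of Cordero-Encinar, Tyukin and Duncan [5] connects that score to the usual variational one through a parameter $\alpha\in(0,1]$. To choose $\alpha$, one needs to know when the optimal ensemble stops being a single model, and what replaces it.

The main stability result of [5] (Proposition 3 and Remark 1) gives a local answer. Let $V$ be the expected Hessian of the loss and $J$ the second moment of the score. Infinitesimal spread with covariance $\Sigma$ changes the risk by $\frac12\operatorname{Tr}((V-\alpha J)\Sigma)$. It therefore becomes favourable beyond
$$\alpha_{\rm crit}=\min_{u\ne0}\frac{u^\top Vu}{u^\top Ju}.$$
This calculation does not see a small mass placed far from the best model. Nor does it give the size or shape of the optimal ensemble.

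A global criterion is available from learning theory: a point mass is optimal exactly when the central condition holds [18]. This locates a threshold $\alpha_\star$, but does not describe what happens beyond it. In rate-distortion theory, two mechanisms are known, the splitting of an atom and the birth of a distant one [16, 19]. In general both may occur together, in many directions and at infinitely many locations.

We treat all these cases at once. The key fact is that for $\alpha<1$, the normalisation of the model densities prevents a spread-out ensemble from imitating a single model. This replaces the identifiability conditions usual in mixture theory. The paper makes four contributions.

1. We prove a non-asymptotic quadratic bound on the gain from specialisation, without smoothness or finite dimension (Theorem 1).
2. We complete the expansion of [5] by a jump term, and show that skewness makes even three particles specialise strictly before $\alpha_{\rm crit}$ (Propositions 1 and 2).
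3. We identify the limiting gain and the limiting optimal ensembles near $\alpha_\star$, for every relative scaling of $\alpha-\alpha_\star$, ensemble size and sample size (Theorem 2).
4. We obtain the corresponding limit for the $\alpha$-Rényi posterior itself (Theorem 3).

Proofs are in App. A. Earlier work and borrowed techniques are discussed in App. B.

## 2 Setup

### 2.1 Risk and gain

Let $Z=(X,Y)\sim P^\star$, with expectation $\mathbb E$, and let $\{p_\theta(y\mid x):\theta\in\Theta\}$ be a jointly measurable family of positive conditional densities. The $\alpha$-risk of $Q\in\mathcal P(\Theta)$ is
$$\mathcal R_\alpha(Q)=-\frac1\alpha\,\mathbb E\log\int p_\theta(Y\mid X)^\alpha\,Q(d\theta).$$
Suppose that $R(\theta)=-\mathbb E\log p_\theta(Y\mid X)$ attains a finite minimum at a point, which we label $0$. Let $P_0$, with expectation $\mathbb E_0$, be the law with the true distribution of $X$ and with $Y\mid X\sim p_0$. Put
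$$g_\theta=\log\frac{p_\theta}{p_0},\qquad k_{\alpha,\theta}=\frac{e^{\alpha g_\theta}-1}{\alpha},\qquad h_\alpha(\theta)=-\mathbb E k_{\alpha,\theta},\qquad K_{\alpha,Q}=\int k_{\alpha,\theta}\,Q(d\theta).$$
The hypotheses of each result below imply $\sup_\theta\mathbb Ee^{g_\theta}<\infty$. With $\psi(x)=x-\log(1+x)\ge0$, the *gain* of $Q$ over the best single model is
$$G_\alpha(Q):=R(0)-\mathcal R_\alpha(Q)=-\int h_\alpha\,dQ-\frac1\alpha\mathbb E\,\psi(\alpha K_{\alpha,Q}).\tag{1}$$
It is non-decreasing in $\alpha$ by the power-mean inequality.

Let $P_N$ be the empirical measure of $N$ independent observations, with $P_\infty=P^\star$. The empirical gain is $G_{\alpha,N}(Q)=\alpha^{-1}P_N\log(1+\alpha K_{\alpha,Q})$. The *$\alpha$-Rényi posterior* of [5] maximises
$$NG_{\alpha,N}(Q)-\lambda\operatorname{KL}(Q\|\pi_0).\tag{2}$$
We write $\mathcal P_M$ for the ensembles $M^{-1}\sum_{i\le M}\delta_{\theta_i}$, and $\mathcal P_\infty=\mathcal P(\Theta)$.

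### 2.2 Regularity

All results except Theorem 1 are under the following assumption.

**Assumption A.**

1. $\Theta\subset\mathbb R^d$ is compact and convex. The point $0$ is interior and is the unique minimiser of $R$. The matrices $V=-\mathbb E\nabla^2g_0$ and $J=\mathbb E\nabla g_0\nabla g_0^\top$ are positive definite.
2. The map $\theta\mapsto g_\theta(z)$ is $C^4$ on a neighbourhood of $\Theta$, and $\mathbb EF^2<\infty$, where
$$F=\Big(1+\max_{0\le j\le4}\sup_{\theta\in\Theta}\|\nabla^jg_\theta\|\Big)^4\sup_{\theta\in\Theta}e^{g_\theta}.$$
3. $P^\star$ and $P_0$ are mutually absolutely continuous, and $dP_0/dP^\star\in L^2(P^\star)$.

Binary responses, for which mixtures are often unidentifiable, are allowed.

## 3 The transition to specialisation

### 3.1 Local and global thresholds

Define
$$\alpha_\star=\sup\{\alpha\in(0,1]:h_\alpha\ge0\text{ on }\Theta\},\qquad \alpha_M=\sup\{\alpha\in(0,1]:G_\alpha\le0\text{ on }\mathcal P_M\},$$
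with $\sup\emptyset=0$. The function $h_\alpha(\theta)$ is continuous and non-increasing in $\alpha$, so $h_\alpha\ge0$ exactly when $\alpha\le\alpha_\star$. This inequality is the central condition. Part 1 below is therefore known [12, 18], and is included for completeness.

**Proposition 1 (Ordering of the thresholds).**

1. $\delta_0$ minimises $\mathcal R_\alpha$ if and only if $\alpha\le\alpha_\star$.
2. $0<\alpha_\star\le\alpha_M\le\min(\alpha_{\rm crit},1)$ for every $M\ge2$.
3. Suppose that $\alpha_{\rm crit}\le1$ and $\nabla^3h_{\alpha_{\rm crit}}(0)[e,e,e]\ne0$ for some $e\in\ker(V-\alpha_{\rm crit}J)$. Then $\alpha_M<\alpha_{\rm crit}$ for every $M\ge3$.

If $\alpha_\star=1$, the single model is optimal throughout $(0,1]$. We study the remaining case.

### 3.2 A bound for arbitrary models

We measure spread by the squared Hellinger distance,
$$\operatorname{Hel}^2(\theta)=\mathbb E_0(e^{g_\theta/2}-1)^2,\qquad S(Q)=\int\operatorname{Hel}^2(\theta)\,Q(d\theta).$$

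**Theorem 1 (Continuity of the transition).** Let $\Theta$ be any measurable space, and suppose that $\rho^{-1}\le dP^\star/dP_0\le\rho$. Let $0<\alpha_\star\le\alpha<1$ and $\eta=\min(\alpha_\star,1-\alpha)$. Then, for every $Q$,
$$G_\alpha(Q)\le\frac{4\rho}{\eta^2}(\alpha-\alpha_\star)S(Q)-\frac{\eta^2}{2\rho}S(Q)^2.$$
Consequently,
$$\sup_QG_\alpha(Q)\le\frac{8\rho^3}{\eta^6}(\alpha-\alpha_\star)^2,\qquad\text{and}\qquad G_\alpha(Q)\ge0\ \Longrightarrow\ S(Q)\le\frac{8\rho^2}{\eta^4}(\alpha-\alpha_\star).$$

The parametrisation plays no role here, so redundant ones such as low-rank adapters are allowed.

**Remark 1 (Some domination is necessary).** Complete the likelihood table of [5, Example 1] to the distributions $(0.3,0.3,0.4)$, $(0.9,0.01,0.09)$ and $(0.01,0.9,0.09)$, and take $P^\star=(\frac12,\frac12,0)$. The equal mixture of the two specialists has gain $\alpha^{-1}\log\{(0.9^\alpha+0.01^\alpha)/2\}-\log0.3$. This crosses zero at $\alpha_\star\approx0.56$ with positive slope, so no quadratic bound holds.

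### 3.3 The full expansion around a Dirac posterior

To describe infinitesimal spread and distant specialists together, replace the origin by a sphere of directions:
$$\widehat\Theta=\{(e,r):|e|=1,\ r\ge0,\ re\in\Theta\}.$$
This space is compact. We identify $\theta\ne0$ with $(\theta/|\theta|,|\theta|)$. For $\varphi\in C^2(\Theta)$, let
$$\widehat\varphi(e,r)=\int_0^1(1-\tau)\,e^\top\nabla^2\varphi(\tau re)\,e\,d\tau,$$
so that $\varphi(\theta)=\varphi(0)+\theta^\top\nabla\varphi(0)+|\theta|^2\widehat\varphi(\theta)$.

A *tangent* is a pair $T=(b,\Lambda)$, where $b\in\mathbb R^d$ and $\Lambda$ is a finite non-negative measure on $\widehat\Theta$. Set
$$T\varphi=b^\top\nabla\varphi(0)+\int\widehat\varphi\,d\Lambda,\qquad\|T\|=|b|+\Lambda(\widehat\Theta).$$
Tangents converge when $b$ converges and $\Lambda$ converges weakly. Bounded sets of tangents are relatively compact. The tangent of $Q$ at scale $\varepsilon$ is $T_{Q,\varepsilon}=\varepsilon^{-1}(\int\theta\,dQ,\,|\theta|^2Q)$, and it satisfies
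$$\int\varphi\,dQ=\varphi(0)+\varepsilon\,T_{Q,\varepsilon}\varphi.\tag{3}$$
As in the Lévy–Khintchine formula, $\Lambda$ has a covariance part and a jump part,
$$\Sigma=\int_{r=0}ee^\top d\Lambda,\qquad\nu=|\theta|^{-2}\Lambda|_{r>0}.$$
The value of $T\varphi$ depends only on $(b,\Sigma,\nu)$.

**Proposition 2 (Expansion with jumps).** If $\varepsilon_n\to0$ and $T_{Q_n,\varepsilon_n}\to T$, then for every $\alpha\in(0,1]$,
$$\mathcal R_\alpha(Q_n)=R(0)+\varepsilon_n\Big\{\tfrac12\operatorname{Tr}\big((V-\alpha J)\Sigma\big)+\int h_\alpha\,d\nu\Big\}+o(\varepsilon_n).$$

**Remark 2 (Relation to the local expansion).** The case $\nu=0$ gives the expansion of [5, Proposition 3] at the best single model. Vanishing covariance alone does not suffice for that formula. The measure $(1-\varepsilon)\delta_{-\varepsilon\theta/(1-\varepsilon)}+\varepsilon\delta_\theta$ has mean zero and covariance asymptotic to $\varepsilon\theta\theta^\top$. Its first-order coefficient is $h_\alpha(\theta)$, which in general differs from $\frac12\theta^\top(V-\alpha J)\theta$.

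### 3.4 The critical window

From now on $\alpha_\star<1$. Write
$$h=h_{\alpha_\star},\qquad k_\theta=k_{\alpha_\star,\theta},\qquad s=-\partial_\alpha h_\alpha\big|_{\alpha_\star},\qquad H=V-\alpha_\star J\succeq0,\qquad\mathcal N=\ker H.$$
The subscripts $\mathcal N$ and $\perp$ denote projection onto $\mathcal N$ and $\mathcal N^\perp$.

The *contact set* is $\mathcal C=\{\widehat h=0\}\subset\widehat\Theta$. It consists of the unit vectors of $\mathcal N$, at $r=0$, and the non-zero roots of $h$. Let $\mathfrak T_0$ be the set of tangents with $\Lambda$ carried by $\mathcal C$. For $\mu>0$, let $\mathfrak T_\mu\subset\mathfrak T_0$ consist of those for which $\nu/\mu$ is integer-valued.

For $u\in\mathcal N$, with $H^+$ the pseudo-inverse, define
$$\gamma_2(u)=-\tfrac12H^+\nabla^3h(0)[u,u,\cdot],\qquad w_4(u)=\tfrac1{24}\nabla^4h(0)[u,u,u,u]-\tfrac12\gamma_2(u)^\top H\gamma_2(u).$$
For $T\in\mathfrak T_0$, set
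$$\beta=b_\perp-\int\theta_\perp\,d\nu-\int_{r=0}\gamma_2(e)\,d\Lambda,$$
$$\mathcal E(T)=\frac{\alpha_\star}2\mathbb E(Tk)^2+\frac12\beta^\top H\beta+\Big(\int_{r=0}\sqrt{w_4(e)}\,d\Lambda\Big)^2.\tag{4}$$
Lemma 3 shows that $w_4\ge0$ and that $\beta$ is well defined. The three terms of (4) are the costs of the curvature of the logarithm, of displacing the bulk of the ensemble, and of spreading it.

Finally, let $\mathbb G$ be the centred Gaussian process with $\operatorname{Cov}(\mathbb Gf,\mathbb Gf')=\operatorname{Cov}_{P^\star}(f,f')$. We take a version for which $\mathbb G\widehat k$ is continuous on $\widehat\Theta$, and put $\mathbb G(Tk)=b^\top\mathbb G\nabla g_0+\int\mathbb G\widehat k\,d\Lambda$.

**Theorem 2 (Limit in the critical window).** Let $\varepsilon_n\downarrow0$. Suppose that $\alpha_n\in(0,1)$ and $M_n,N_n\in\mathbb N\cup\{\infty\}$ satisfy
$$\frac{\alpha_n-\alpha_\star}{\varepsilon_n}\to t\in\mathbb R,\qquad\frac1{M_n\varepsilon_n}\to\mu\in[0,\infty),\qquad\frac1{\sqrt{N_n}\,\varepsilon_n}\to\sigma\in[0,\infty).$$
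Then
$$\varepsilon_n^{-2}\max_{Q\in\mathcal P_{M_n}}G_{\alpha_n,N_n}(Q)\ \xrightarrow{\ d\ }\ \max_{T\in\mathfrak T_\mu}\big\{t\,Ts+\sigma\,\mathbb G(Tk)-\mathcal E(T)\big\},\tag{5}$$
and the maximum on the right is attained.

If $Q_n\in\mathcal P_{M_n}$ maximises $G_{\alpha_n,N_n}$ up to $o_P(\varepsilon_n^2)$, then the tangents $T_{Q_n,\varepsilon_n}$ are tight. Every subsequential limit in law can be coupled with $\mathbb G$ so that it is almost surely a maximiser in (5).

Taking $\varepsilon=\max(|\alpha-\alpha_\star|,M^{-1},N^{-1/2})$ and passing to subsequences covers every way in which these three quantities can vanish.

**Corollary 1 (The transition is of second order).** The constant $C_\star=\max_{\mathfrak T_0}\{Ts-\mathcal E(T)\}$ lies in $(0,\infty)$. As $\alpha\downarrow\alpha_\star$, any minimisers $Q_\alpha$ of $\mathcal R_\alpha$ satisfy
$$\mathcal R_\alpha(Q_\alpha)=R(0)-(C_\star+o(1))(\alpha-\alpha_\star)^2,\qquad\operatorname{Tr}\operatorname{Cov}(Q_\alpha)\asymp\alpha-\alpha_\star.$$

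### 3.5 The α-Rényi posterior at the transition

The KL term in (2) changes only the cost of spreading. Let $\operatorname{Ent}$ denote differential entropy, equal to $-\infty$ for laws without a density. For a positive semidefinite matrix $\Sigma$ on $\mathcal N$, define
$$\kappa_\lambda(\Sigma)=\inf\big\{\mathsf Ew_4(\xi)-\lambda\operatorname{Ent}\xi:\ \xi\text{ a random vector in }\mathcal N,\ \mathsf E\xi\xi^\top=\Sigma\big\},$$
with $\kappa_\lambda=0$ if $\mathcal N=\{0\}$. Let $\mathcal E_\lambda$ be (4) with its last term replaced by $\kappa_\lambda(\Sigma)$.

**Theorem 3 (Critical limit of the posterior).** Fix $\lambda>0$, and let $\pi_0$ have a continuous positive density on $\Theta$. Let $\alpha$ vary with $N$ so that $\sqrt N(\alpha-\alpha_\star)\to t$. Then (2) has a unique maximiser $Q_N$, and the tangents $T_{Q_N,N^{-1/2}}$ are tight. Every subsequential limit in law can be coupled with $\mathbb G$ so that it almost surely maximises
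$$t\,Ts+\mathbb G(Tk)-\mathcal E_\lambda(T)\qquad\text{over }\mathfrak T_0.$$

If $\alpha_\star<\alpha_{\rm crit}$, then $\mathcal N=\{0\}$, and the limit problem involves neither $\lambda$ nor $\pi_0$. If $\alpha_\star=\alpha_{\rm crit}$, then $\kappa_\lambda$ is infinite at singular matrices. The posterior standard deviation in each direction of $\mathcal N$ then has exact order $N^{-1/4}$ in probability, for every $t$.

## 4 Finite-particle ensembles

An equally weighted ensemble cannot give a specialist less mass than $1/M$. This delays the transition.

**Corollary 2 (Threshold of a finite ensemble).** If $\alpha_\star=\alpha_{\rm crit}$, then $\alpha_M=\alpha_\star$ for all $M\ge2$. If $\alpha_\star<\alpha_{\rm crit}$, then
$$\alpha_M=\alpha_\star+\frac{t_\star+o(1)}M,\qquad t_\star=\inf_{T\in\mathfrak T_1,\ \nu\ne0}\frac{\mathcal E(T)}{Ts}\in(0,\infty).$$

**Example 1 (One specialist).** Suppose that $\mathcal C=\{\theta^\circ\}$ with $\theta^\circ\ne0$. Then $\nu=m\delta_{\theta^\circ}$, $\beta=b-m\theta^\circ$ and $Tk=\beta^\top\nabla g_0+mk_{\theta^\circ}$. Put
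$$c^\circ=\mathbb E[k_{\theta^\circ}\nabla g_0],\qquad A=\alpha_\star\mathbb Ek_{\theta^\circ}^2-\alpha_\star^2c^{\circ\top}V^{-1}c^\circ,\qquad W=\mathbb G\big(k_{\theta^\circ}-\alpha_\star c^{\circ\top}V^{-1}\nabla g_0\big).$$
Since $H+\alpha_\star J=V$, maximising (5) over $\beta$ leaves
$$m\big(t\,s(\theta^\circ)+\sigma W\big)-\tfrac12Am^2,$$
plus a term free of $m$. Here $A>0$ by (11) below.

For $\mu=0$, the limiting rescaled mass of the specialist is $(t\,s(\theta^\circ)+\sigma W)_+/A$. The same formula, with $\sigma=1$, holds for the posterior. For $\mu>0$, the mass is rounded to a nearest multiple of $\mu$.

In particular, $t_\star=A/(2s(\theta^\circ))$. At the population level with $\alpha=\alpha_\star+t/M$ and $t>0$, the number of particles near $\theta^\circ$ is eventually the integer nearest to $t\,s(\theta^\circ)/A$, barring ties.

**Example 2 (Gaussian contamination).** Fit $N(\theta,1)$ to $P^\star=(1-q)N(-qa,1)+qN((1-q)a,1)$, where $0<q<\frac12$ and $a>0$. Assumption A holds on any compact interval around $0$, since $dP_0/dP^\star$ is bounded by Jensen's inequality. With $B\sim\text{Bernoulli}(q)$,
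$$\mathbb Ee^{\alpha g_\theta}=e^{-\alpha(1-\alpha)\theta^2/2}\,\mathsf Ee^{\alpha a\theta(B-q)}.$$
Put $L=\log\frac{1-q}q$ and $c_q=\frac{1-2q}{2L}$. The Kearns–Saul inequality [3, 8] states that $\mathsf Ee^{x(B-q)}\le e^{c_qx^2/2}$ for all real $x$. Substitution gives equality at $x=2L$. Hence, on a sufficiently large interval,
$$\alpha_\star=\frac1{1+c_qa^2},\qquad\alpha_{\rm crit}=\frac1{1+q(1-q)a^2}.$$
For $q=0.01$ and $a=10$, these are about $0.086$ and $0.503$. The ratio $\alpha_{\rm crit}/\alpha_\star$ is unbounded over $(q,a)$.

The thresholds also differ in the regression of [5, Example 2], unless the contamination rate is $\frac12$. There the cubic term in Proposition 1(3) is a non-zero multiple of the third central moment of the contamination indicator.

## 5 Discussion

The matrix $V-\alpha J$ describes $\widehat h_\alpha$ only on the sphere $r=0$. Specialisation begins when $\widehat h_\alpha$ first vanishes anywhere on $\widehat\Theta$. A rule that tunes $\alpha$ through $\alpha_{\rm crit}$ can therefore miss a wide range in which specialists are already useful.

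Our results concern global optimisers near the first transition. They do not describe later transitions, or show that gradient training finds these optimisers. Theorems 2 and 3 require a regular parametrisation of fixed dimension. For singular models we prove only the upper bounds of Theorem 1.

## A Proofs

Constants $c,C>0$ may change between lines and do not depend on $Q$, $\varepsilon$, $M$ or $N$.

Set $k_{0,\theta}=g_\theta$. Under Assumption A, the derivatives $\nabla^jk_{\alpha,\theta}$ for $j\le4$, and $\partial_\alpha\nabla^jk_{\alpha,\theta}$ for $j\le2$, are bounded by $CF$ for $\alpha\in[0,1]$. Thus $h_\alpha$ is $C^4$, and
$$h_\alpha(0)=0,\qquad\nabla h_\alpha(0)=0,\qquad\nabla^2h_\alpha(0)=V-\alpha J,\qquad h_\alpha=|\theta|^2\widehat h_\alpha.$$
Both $\widehat h_\alpha$ and $\partial_\alpha\widehat h_\alpha$ are continuous on $[0,1]\times\widehat\Theta$. The function $\widehat k_\alpha(e,r)$ is $CF$-Lipschitz in $(\alpha,e,r)$. Write
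$$D=D(Q)=\Big|\int\theta\,dQ\Big|+\int|\theta|^2dQ=\varepsilon\|T_{Q,\varepsilon}\|.$$

**Lemma 1 (Remainder bounds).** For $\alpha\in(0,1]$ and $K=K_{\alpha,Q}$,
$$|K|\le CDF,\qquad\psi(\alpha K)\le CD^2F^2,\qquad\big|\psi(\alpha K)-\tfrac12\alpha^2K^2\big|\le CD^2F^2\min(1,DF).$$

*Proof.* By (3), both $|K|$ and $|\int g_\theta\,dQ|$ are at most $CDF$. If $\alpha K\ge-\frac12$, then $\psi(\alpha K)\le K^2$. Otherwise, Jensen's inequality gives
$$\log2\le L:=-\log(1+\alpha K)\le-\alpha\int g_\theta\,dQ\le CDF,$$
and $\psi(\alpha K)\le L\le L^2/\log2$. The last bound follows from the first two and from $|\psi(x)-x^2/2|\le|x|^3$ for $|x|\le\frac12$. ∎

**Proof of Proposition 1.** If $h_\alpha\ge0$, then $G_\alpha\le0$ by (1). If $h_\alpha(\theta)<0$, Lemma 1 gives
$$G_\alpha((1-m)\delta_0+m\delta_\theta)=-mh_\alpha(\theta)+O(m^2),$$
which is positive for small $m$. This proves part 1 and $\alpha_\star\le\alpha_M$.

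Since $h_0=R-R(0)$ and $V\succ0$, we have $\widehat h_0>0$ on the compact set $\widehat\Theta$. Continuity gives $\alpha_\star>0$. The same argument shows that $\mathcal C\ne\emptyset$ when $\alpha_\star<1$.

If $\alpha_{\rm crit}<\alpha\le1$, choose $e$ with $e^\top(V-\alpha J)e<0$. Place two particles at $\pm re$ and the others at $0$. Then $D=O(r^2)$, so $G_\alpha=-r^2e^\top(V-\alpha J)e/M+o(r^2)>0$ for small $r$. This completes part 2.

For part 3, place three particles at $2re,-re,-re$ and the others at $0$. Again $D=O(r^2)$, and
$$G_{\alpha_{\rm crit}}=-\frac{r^3}M\nabla^3h_{\alpha_{\rm crit}}(0)[e,e,e]+O(r^4).$$
This is positive for some small $r$ of suitable sign. By continuity, it remains positive for slightly smaller $\alpha$. ∎

**Proof of Theorem 1.** Let $a\in[\alpha_\star,\alpha]$ and $g=g_\theta$. If $g\le0$, put $x=e^{ag}$. Then
$$\partial_ak_{a,\theta}=\frac{x\log x-x+1}{a^2}\le\frac{(1-x)^2}{a^2}\le\frac4{a^2}(1-e^{g/2})^2.$$
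If $g\ge0$, use $(n-1)a^{n-2}\le1+a+\dots+a^{n-2}\le(1-a)^{-1}$ to obtain
$$\partial_ak_{a,\theta}=\sum_{n\ge2}(n-1)a^{n-2}\frac{g^n}{n!}\le\frac2{1-a}\sum_{n\ge2}(1-2^{1-n})\frac{g^n}{n!}=\frac2{1-a}(e^{g/2}-1)^2.$$
Both constants are at most $4/\eta^2$. Integrating in $a$ and using $h_{\alpha_\star}\ge0$ gives
$$-h_\alpha(\theta)\le4\rho\eta^{-2}(\alpha-\alpha_\star)\operatorname{Hel}^2(\theta).\tag{6}$$

Next we use the refined Young inequality [9],
$$x^\alpha\le\alpha x+1-\alpha-\min(\alpha,1-\alpha)(\sqrt x-1)^2,\qquad x>0.$$
It is the weighted AM–GM inequality for $(\sqrt x,1)$ when $\alpha\le\frac12$, and for $(x,\sqrt x)$ otherwise. Since $\mathbb E_0e^{g_\theta}=1$, it yields
$$\alpha\,\mathbb E_0K_{\alpha,Q}\le-\min(\alpha,1-\alpha)S(Q).\tag{7}$$
The function $\psi$ is non-negative and convex, and $\psi(x)\ge x^2/2$ on $(-1,0]$. Hence
$$\mathbb E\psi(\alpha K_{\alpha,Q})\ge\rho^{-1}\psi(\alpha\mathbb E_0K_{\alpha,Q})\ge\frac{\eta^2}{2\rho}S(Q)^2.$$
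Substituting this and (6) into (1) proves the first bound. The other two are the maximum and the positive root of the resulting quadratic in $S(Q)$. ∎

**Proof of Proposition 2.** By (1), (3) and Lemma 1, $-G_\alpha(Q_n)=\varepsilon_nT_{Q_n,\varepsilon_n}h_\alpha+O(\varepsilon_n^2)$. The coefficient converges to $Th_\alpha$, which is the stated expression. ∎

Theorem 2 needs three further lemmas. We also use two standard facts [17, Examples 19.7 and 19.8].

- A class of square-integrable functions indexed by a bounded Euclidean set is Donsker if it is Lipschitz in the index with a square-integrable constant.
- A class indexed continuously by a compact metric space is Glivenko–Cantelli if it has an integrable envelope.

**Lemma 2 (Coercivity without identifiability of mixtures).** Let $\mathcal A\subset(0,1)$ be compact, and write $K=K_{\alpha,Q}$. Uniformly over $\alpha\in\mathcal A$ and $Q\ne\delta_0$:

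1. $\mathbb EK^2\ge cD^2$.
2. $|P_NK^2-\mathbb EK^2|/D^2\to0$ almost surely.
3. $P_N\psi(\alpha K)\ge cD^2$ for $N=\infty$, and with probability tending to one as $N\to\infty$.

*Proof.* The function $(e^{g_\theta/2}-1)/|\theta|$ extends continuously to $\widehat\Theta$, with value $\frac12e^\top\nabla g_0$ at $r=0$. At each point of $\widehat\Theta$ it is non-zero with positive probability under $P^\star$, by A(1), and hence under $P_0$. Its $P_0$-second moment is lower semicontinuous by Fatou's lemma. Therefore $\operatorname{Hel}^2(\theta)\ge c|\theta|^2$.

Inequality (7) did not use the bound $\rho$. Together with A(3) and Cauchy–Schwarz, it gives
$$\int|\theta|^2dQ\le C|\mathbb E_0K|\le C\|K\|_{L^2(P^\star)}.$$
With $\bar\theta=\int\theta\,dQ$, we have $K=\bar\theta^\top\nabla g_0+\int|\theta|^2\widehat k_\alpha\,dQ$. It follows that $(\bar\theta^\top J\bar\theta)^{1/2}\le C\|K\|_{L^2(P^\star)}$, which proves part 1.

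The same representation makes $K/D$ an average of the functions $e^\top\nabla g_0$ and $\widehat k_\alpha(e,r)$. Thus $K^2/D^2$ is an average of their pairwise products. These form a Glivenko–Cantelli class with envelope $CF^2$, which proves part 2.

Finally, $\psi(x)\ge x^2/(2+2|x|)$, and $|K|\le CL$ on $\{F\le L\}$ because $D$ is bounded. So for some $c_L>0$,
$$P_N\psi(\alpha K)\ge c_L\big\{P_NK^2-CD^2P_N[F^2\mathbf 1_{F>L}]\big\}.$$
Choose $L$ large, and apply parts 1 and 2 and the law of large numbers. ∎

**Lemma 3 (Reduction near the origin).** There is a $C^3$ map $\gamma$ from a neighbourhood of $0$ in $\mathcal N$ to $\mathcal N^\perp$, with $\gamma(u)=\gamma_2(u)+O(|u|^3)$, such that in the coordinates $u=\theta_{\mathcal N}$ and $v=\theta_\perp-\gamma(u)$,
$$h(\theta)=w(u)+\big(\tfrac12+o(1)\big)v^\top Hv,\qquad0\le w(u)=w_4(u)+o(|u|^4)\qquad(\theta\to0).\tag{8}$$

Given $\eta\in(0,1)$, let $U\subset\Theta$ be a small open ball around $0$ on which $h\ge w+\frac{1-\eta}2v^\top Hv$. Let $\chi\in[0,1]$ be smooth, compactly supported in $U$ and equal to one near $0$. Then $\chi\sqrt w/|\theta|^2$ extends to a continuous function $\omega$ on $\widehat\Theta$, and for $T\in\mathfrak T_0$,
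$$T(\chi v)=\beta,\qquad\int\omega\,d\Lambda=\int_{r=0}\sqrt{w_4(e)}\,d\Lambda.\tag{9}$$

*Proof.* The matrix $H$ is invertible on $\mathcal N^\perp$, so the implicit function theorem solves $\nabla_\perp h(u+\gamma(u))=0$ with $\gamma\in C^3$. Expanding this equation and using $Hu=0$ gives $\gamma=\gamma_2+O(|u|^3)$.

Put $w(u)=h(u+\gamma(u))\ge0$. Taylor expansion in $v$ gives the first part of (8). Expansion at the origin gives
$$w(u)=\tfrac16\nabla^3h(0)[u,u,u]+w_4(u)+o(|u|^4).$$
Since $w\ge0$, the cubic term vanishes and $w_4\ge0$.

It follows that $\omega$ is continuous, with $\omega(e,0)=\sqrt{w_4(e_{\mathcal N})}$. Both $\chi\sqrt w$ and $\chi v$ vanish at the roots of $h$. Hence, on $\mathcal C$, the bounded function $\widehat{\chi v}$ equals $-\theta_\perp/|\theta|^2$ for $r>0$ and $-\gamma_2(e)$ for $r=0$. The derivative of $\chi v$ at $0$ is the projection onto $\mathcal N^\perp$. This proves (9), and also $\int|\theta_\perp|\,d\nu<\infty$. ∎

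Write $I(T)$ for the sum of the last two terms in (4). By (9), $I$ is continuous on $\mathfrak T_0$.

**Lemma 4 (Second-order cost).** Let $\varepsilon_n\to0$ and $1/(M_n\varepsilon_n)\to\mu$.

1. Suppose that $Q_n\in\mathcal P_{M_n}$, that $T_n=T_{Q_n,\varepsilon_n}\to T$, and that $\varepsilon_n^{-2}\int h\,dQ_n$ is bounded. Then $T\in\mathfrak T_\mu$ and $\liminf\varepsilon_n^{-2}\int h\,dQ_n\ge I(T)$.
2. For every $T\in\mathfrak T_\mu$, there are $Q_n\in\mathcal P_{M_n}$ with $T_{Q_n,\varepsilon_n}\to T$ and $\limsup\varepsilon_n^{-2}\int h\,dQ_n\le I(T)$.

*Proof.* *Lower bound.* We have $\int\widehat h\,d\Lambda=\lim T_nh=0$ and $\widehat h\ge0$, so $T\in\mathfrak T_0$. Suppose that $\mu>0$. For all but countably many $r_0>0$, the restrictions of $M_nQ_n$ to $\{|\theta|\ge r_0\}$ converge weakly to that of $\nu/\mu$. They are integer-valued, so $T\in\mathfrak T_\mu$.

Since $h\ge\chi^2(w+\frac{1-\eta}2v^\top Hv)$, Jensen's inequality gives
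$$\varepsilon_n^{-2}\int h\,dQ_n\ge\Big(\int\omega\,d\Lambda_n\Big)^2+\frac{1-\eta}2\,T_n(\chi v)^\top H\,T_n(\chi v).$$
Let $n\to\infty$, apply (9), and then let $\eta\to0$.

*Upper bound.* Tangents with finitely supported $\Lambda$ are dense in $\mathfrak T_\mu$. For $\mu>0$, this follows by discarding the atoms with $0<r<r_0$ and discretising the part at $r=0$. By continuity of $I$ and a diagonal argument, we may assume that
$$\Lambda|_{r=0}=\sum_ia_i\delta_{(e_i,0)},\qquad\nu=\sum_lm_l\delta_{\theta_l},$$
with finite sums. Fix $p_i>0$ with $\sum_ip_i<1$. Put $b'=(b-\sum_lm_l\theta_l)_{\mathcal N}$ and $\varepsilon=\varepsilon_n$. Let $Q_n$ assign

- mass $\varepsilon m_l+o(\varepsilon)$ to $\theta_l$;
- equal masses $p_i/2+o(1)$ to the two points with $u=\varepsilon b'\pm\sqrt{\varepsilon a_i/p_i}\,e_i$ and $v=\varepsilon\beta$;
- the remaining mass to the point with $u=\varepsilon b'$ and $v=\varepsilon\beta$.

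These masses can be multiples of $1/M_n$, which tends to zero. If $\mu=0$, rounding changes them by $o(\varepsilon)$. If $\mu>0$, put exactly $m_l/\mu$ particles at $\theta_l$.

Then $\varepsilon^{-1}|\theta|^2Q_n\to\Lambda$, and
$$\varepsilon^{-1}\int\theta\,dQ_n\to b'+\sum_ia_i\gamma_2(e_i)+\beta+\sum_lm_l\theta_l=b.$$
By (8) and $h(\theta_l)=0$,
$$\varepsilon^{-2}\int h\,dQ_n\to\tfrac12\beta^\top H\beta+\sum_i\frac{a_i^2w_4(e_i)}{p_i}.$$
The infimum of the last sum over $(p_i)$ is $(\sum_ia_i\sqrt{w_4(e_i)})^2$. A further diagonal argument completes the proof. ∎

**Proof of Theorem 2.** The hypotheses force $M_n,N_n\to\infty$. Let $\mathbb G_N=\sqrt N(P_N-P^\star)$, with $\mathbb G_\infty=0$. For $T=T_{Q,\varepsilon_n}$, (3) gives the exact identity
$$\varepsilon_n^{-2}G_{\alpha_n,N_n}(Q)=\ell_n(T)-q_n(Q)-\varepsilon_n^{-2}\int h\,dQ,\tag{10}$$
where
$$\ell_n(T)=T\Big(\frac{h-h_{\alpha_n}}{\varepsilon_n}\Big)+\frac{\mathbb G_{N_n}(Tk_{\alpha_n})}{\sqrt{N_n}\,\varepsilon_n},\qquad q_n(Q)=\frac{P_{N_n}\psi(\alpha_nK_{\alpha_n,Q})}{\alpha_n\varepsilon_n^2}.$$

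*The linear term.* Regard $\ell_n$ as an element of $\mathbb R^d\times C(\widehat\Theta)$, acting on $(b,\Lambda)$. We have $(\widehat h-\widehat h_{\alpha_n})/\varepsilon_n\to t\widehat s$ uniformly. The functions $\widehat k_\alpha(e,r)$ and the coordinates of $\nabla g_0$ form a Donsker class. Hence $\ell_n$ converges in law to $\ell(T)=t\,Ts+\sigma\mathbb G(Tk)$.

*The quadratic term.* By Lemma 1, Lemma 2(2) and the Lipschitz bound in $\alpha$, for each fixed $L$,
$$\sup_{\|T_{Q,\varepsilon_n}\|\le L}\Big|q_n(Q)-\frac{\alpha_\star}2\mathbb E(T_{Q,\varepsilon_n}k)^2\Big|=o_P(1).$$
Here we used $\mathbb E[F^2\min(1,L\varepsilon_nF)]\to0$. By Lemma 2, with probability tending to one, both quantities being compared are at least $c\|T_{Q,\varepsilon_n}\|^2$ for all $Q$.

Let $\Phi_n(\ell_n,Q)$ be the right side of (10) with $q_n(Q)$ replaced by $\frac{\alpha_\star}2\mathbb E(Tk)^2$. Both objectives vanish at $\delta_0$ and, on this event, are at most $\|\ell_n\|\|T\|-c\|T\|^2$. Their near-maximisers therefore have $\|T\|=O_P(1)$. Consequently their maxima differ by $o_P(1)$, and $Q_n$ maximises $\Phi_n(\ell_n,\cdot)$ up to an error $\Delta_n=o_P(1)$.

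*Passage to the limit.* Suppose first that $\ell_n\to\ell$ in norm and $\Delta_n\to0$ deterministically. Then $T_n=T_{Q_n,\varepsilon_n}$ and $\varepsilon_n^{-2}\int h\,dQ_n$ are bounded. Pass to a subsequence on which $T_n\to T$. The map $T\mapsto\mathbb E(Tk)^2$ is continuous by dominated convergence. Lemma 4 thus gives $T\in\mathfrak T_\mu$ and
$$\sup_{\mathfrak T_\mu}(\ell-\mathcal E)\le\liminf_n\max_{\mathcal P_{M_n}}\Phi_n\le\limsup_n\max_{\mathcal P_{M_n}}\Phi_n\le\ell(T)-\mathcal E(T).$$
So $T$ is a maximiser, and the maxima converge.

In the random case, $(\ell_n,T_n,\Delta_n)$ is tight in a Polish space, and $T_n$ determines $Q_n$. By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence with an almost surely convergent representation. The deterministic argument applies to it. ∎

Lemma 2(1) and Lemma 4(2) also give
$$\mathcal E(T)\ge c\|T\|^2\qquad(T\in\mathfrak T_0).\tag{11}$$

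**Proof of Corollary 1.** Apply Theorem 2 with $\varepsilon=\alpha-\alpha_\star$ and $M=N=\infty$. Finiteness of $C_\star$ follows from (11).

We have $\widehat s>0$ on $\widehat\Theta$, because $\nabla^2s(0)=J$ and
$$s(\theta)=\mathbb E\Big[g_\theta^2\int_0^1\tau e^{\alpha_\star\tau g_\theta}d\tau\Big]>0\qquad(\theta\ne0).$$
Take $b=0$, and let $\Lambda$ be a small mass $m$ at a point of the non-empty set $\mathcal C$. Then $Ts$ is a positive multiple of $m$, while $\mathcal E(T)=O(m^2)$. Hence $C_\star>0$, and every maximiser has $\Lambda\ne0$.

If $(b_\alpha,\Lambda_\alpha)$ is the tangent of $Q_\alpha$, then $\operatorname{Tr}\operatorname{Cov}(Q_\alpha)=\varepsilon\Lambda_\alpha(\widehat\Theta)-\varepsilon^2|b_\alpha|^2$. These tangents are bounded, and all their limit points are maximisers. This proves the covariance estimate. ∎

**Proof of Theorem 3.** The objective (2) is upper semicontinuous on the compact set $\mathcal P(\Theta)$ and strictly concave where finite. This gives existence and uniqueness.

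Put $\varepsilon=N^{-1/2}$ and $j=\dim\mathcal N$. Terms belonging to a zero-dimensional space are omitted. Let $H_\perp$ be the restriction of $H$ to $\mathcal N^\perp$, and set
$$c_H=\tfrac12\log\det(2\pi\lambda H_\perp^{-1}),\qquad a_N=(d-\tfrac j2)\log\tfrac1\varepsilon-\log\pi_0(0)-c_H,$$
$$I_N(Q)=\varepsilon^{-2}\int h\,dQ+\lambda\operatorname{KL}(Q\|\pi_0)-\lambda a_N.$$
By (10), the posterior maximises $\ell_N-q_N-I_N$. We prove the analogue of Lemma 4 for $I_N$. For a random vector $\zeta$ in $\mathcal N^\perp$, non-negativity of relative entropy gives
$$\tfrac12\mathsf E\zeta^\top H\zeta-\lambda\operatorname{Ent}\zeta+\lambda c_H\ge\tfrac12(\mathsf E\zeta)^\top H(\mathsf E\zeta),\tag{12}$$
with equality for Gaussians of covariance $\lambda H_\perp^{-1}$.

*Properties of $\kappa_\lambda$.* Entropy is concave, so $\kappa_\lambda$ is convex. It is finite on positive definite matrices, and $\kappa_\lambda(\Sigma)\ge-\frac\lambda2\log\det(2\pi e\Sigma)$. It is therefore continuous as a map into $(-\infty,\infty]$. Moreover,
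$$w_4(u)=0\quad\Longrightarrow\quad\kappa_\lambda(\Sigma+uu^\top)\le\kappa_\lambda(\Sigma).\tag{13}$$
To see this, replace a competitor $\xi$, with probability $p$, by a uniform point of the ball of radius $p^2$ about $u/\sqrt p$. On that ball $w_4=O(\sqrt p)$. By concavity, the entropy falls by at most $O(p\log(1/p))$. The second moment tends to $\Sigma+uu^\top$ as $p\to0$, and (13) follows by continuity.

*A uniform lower bound.* Take $\eta$, $U$ and $\chi$ from Lemma 3, with $U$ small enough that $|\log\pi_0-\log\pi_0(0)|\le\eta$ on it. Let $Q$ have finite relative entropy, and put $m=Q(U^c)\le C\varepsilon\|T_{Q,\varepsilon}\|$. Under $Q'=Q(\cdot\mid U)$, let $\xi=u/\sqrt\varepsilon$ and $\zeta=v/\varepsilon$. Terms multiplied by $1-m$ are zero if $m=1$.

With $\operatorname{ent}$ denoting binary entropy,
$$\operatorname{KL}(Q\|\pi_0)\ge(1-m)\operatorname{KL}(Q'\|\pi_0)-\operatorname{ent}(m).$$
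The map $\theta\mapsto(u,v)$ has unit Jacobian, and entropy is subadditive. Therefore
$$\begin{aligned}I_N(Q)\ge{}&(1-m)\Big\{\varepsilon^{-2}\mathsf Ew(\sqrt\varepsilon\xi)-\lambda\operatorname{Ent}\xi+\tfrac{1-\eta}2\mathsf E\zeta^\top H\zeta-\lambda\operatorname{Ent}\zeta+\lambda c_H-\lambda\eta\Big\}\\&-\lambda\operatorname{ent}(m)-\lambda ma_N.\end{aligned}\tag{14}$$
Repeat this derivation with $h/2$ in place of $h$. The terms in $\zeta$ are bounded below by (12), applied to a multiple of $H$. Also $\operatorname{Ent}\xi\le C+\mathsf E|\xi|^2$, $(1-m)\mathsf E|\xi|^2\le\|T_{Q,\varepsilon}\|$, and $\varepsilon a_N\to0$. We obtain
$$I_N(Q)\ge\tfrac12\varepsilon^{-2}\int h\,dQ-C(1+\|T_{Q,\varepsilon}\|).\tag{15}$$

*The limiting lower bound.* Consider any sequence of measures whose tangents converge to $T$ and for which $I_N$ is bounded above. Pass to a subsequence realising $\liminf I_N$. By (15), $\varepsilon^{-2}\int h\,dQ$ is bounded. Thus $T\in\mathfrak T_0$, and $\mathsf E|\zeta_N|^2$ and $\varepsilon^{-2}\mathsf Ew(\sqrt\varepsilon\xi_N)$ are bounded. The second line of (14) tends to zero. Since $Q(\chi<1)=O(\varepsilon)$, Cauchy–Schwarz and (9) give $\mathsf E\zeta_N\to\beta$.

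The vectors $\xi_N$ have bounded second moments, so along a further subsequence they converge in law to some $\xi$. Then $\theta/\sqrt\varepsilon$ also converges in law to $\xi$. By (8) and Fatou's lemma,
$$\liminf\varepsilon^{-2}\mathsf Ew(\sqrt\varepsilon\xi_N)\ge\mathsf Ew_4(\xi).$$
We also have $\limsup\operatorname{Ent}\xi_N\le\operatorname{Ent}\xi$. Indeed, $\mathsf E|\xi_N|\to\mathsf E|\xi|$, and relative entropy with respect to the density proportional to $e^{-|u|}$ is lower semicontinuous.

Some second moment may be lost in this limit. Define $\Lambda_\xi$ by $\int f\,d\Lambda_\xi=\mathsf E[|\xi|^2f(\xi/|\xi|,0)]$. Fatou's lemma gives $\Lambda_\xi\le\Lambda|_{r=0}$. The variables $\chi\sqrt w/\varepsilon$ are bounded in $L^2(Q')$, so their means converge to $\mathsf E\sqrt{w_4(\xi)}$. Comparing with (9),
$$\int\sqrt{w_4}\,d\big(\Lambda|_{r=0}-\Lambda_\xi\big)=0.$$
By Carathéodory's theorem, $\Sigma-\mathsf E\xi\xi^\top$ is a finite sum of matrices $uu^\top$ with $w_4(u)=0$. Hence (13) gives $\mathsf Ew_4(\xi)-\lambda\operatorname{Ent}\xi\ge\kappa_\lambda(\Sigma)$.

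Insert these facts into (14), apply (12) to $(1-\eta)H$, and let $\eta\to0$. This gives
$$\liminf I_N\ge\tfrac12\beta^\top H\beta+\kappa_\lambda(\Sigma).\tag{16}$$

*The matching construction.* The limit objective depends only on $(b,\Sigma,\nu)$. Take such a triple with $\kappa_\lambda(\Sigma)<\infty$. With an arbitrarily small change in the objective, we may assume the following.

- $\nu=\sum_lm_l\delta_{\theta_l}$ is a finite sum.
- $\Sigma=\mathsf E\xi\xi^\top$, where $\xi$ is bounded, symmetric and nearly optimal in $\kappa_\lambda(\Sigma)$.

For the second point, symmetrise a near-optimal law, which cannot reduce its entropy, and condition it on a large ball. Let $\zeta$ be independent of $\xi$, with law $N(\beta,\lambda H_\perp^{-1})$ conditioned on a large ball centred at $\beta$. It has mean $\beta$ and nearly attains (12).

Spread mass $\varepsilon m_l$ uniformly over $(1-\varepsilon^2)\theta_l+\varepsilon^2U\subset\Theta$. Give the remaining mass the law with $u=\sqrt\varepsilon\xi+\varepsilon b'$ and $v=\varepsilon\zeta$, where $b'$ is as in Lemma 4. As in that lemma, the tangents converge to one with triple $(b,\Sigma,\nu)$. On the small balls $h=O(\varepsilon^2)$, so they change $I_N$ by $O(\varepsilon\log(1/\varepsilon))$. By (8) and the same change of variables,
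$$I_N\to\mathsf Ew_4(\xi)-\lambda\operatorname{Ent}\xi+\tfrac12\mathsf E\zeta^\top H\zeta-\lambda\operatorname{Ent}\zeta+\lambda c_H.$$
This is arbitrarily close to the right side of (16).

*Conclusion.* One such construction shows that $\max(\ell_N-q_N-I_N)\ge-O_P(1)$. Together with (15) and $q_N\ge c\|T\|^2$, this makes the posterior tangents tight. The same holds with $q_N$ replaced by $\frac{\alpha_\star}2\mathbb E(Tk)^2$. The proof of Theorem 2 now applies, with (16) and the matching construction in place of Lemma 4. ∎

**Proof of Corollary 2.** The first claim follows from Proposition 1(2).

Suppose that $\alpha_\star<\alpha_{\rm crit}$, so that $H\succ0$. There is then $r_0>0$ such that $\widehat h_\alpha>0$ on $\{r\le r_0\}$ for all $\alpha$ near $\alpha_\star$. Every $T\in\mathfrak T_1$ with $\nu\ne0$ has $\|T\|\ge r_0^2$ and $0<Ts\le C\|T\|$. By (11), $t_\star>0$. It is finite because $\mathcal C\ne\emptyset$.

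Apply Theorem 2 with $\varepsilon=1/M$, $\alpha=\alpha_\star+t/M$ and $N=\infty$. If $t>t_\star$, the limit in (5) is positive, so $\alpha_M\le\alpha$ for large $M$.

If $0<t<t_\star$, the only maximiser in (5) is $T=0$. Optimal ensembles therefore satisfy $\sum_i|\theta_i|^2\le\|T_{Q,1/M}\|\to0$. For large $M$, all their particles lie in $\{|\theta|\le r_0\}$, where $h_\alpha\ge0$. By (1) their gain is at most zero, so $\alpha_M\ge\alpha$. ∎

## B Related work

**Stability of ensemble objectives.** The objective, the matrix $V-\alpha J$ and the threshold $\alpha_{\rm crit}$ are taken from [5]. Lin et al. [11] give an informal local analysis of a different interpolation between individual and mixture risks. They note that local stability need not imply global optimality.

**The central condition.** The $\alpha$-Rényi loss is the mix loss of online learning. Van Erven et al. [18] prove that optimality of a point mass for this loss is equivalent to the central condition. This is also an instance of Lindsay's gradient criterion [12]. We claim no novelty for the definition of $\alpha_\star$.

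**Rate-distortion theory.** Minimising $\mathcal R_\alpha$ is a rate-distortion problem with log-loss distortion. The eigenvalue criterion has a predecessor in deterministic annealing [15], and support transitions are studied in [1, 16]. The closest recent work is [19]. Its results include, for a uniform scalar source and a family of Bregman losses, distinct local and global thresholds, linear growth of the entering weight, and a symmetric split for squared error. The population case $\mu=\sigma=0$ of Example 1 is the same birth mechanism. Wang and Gündüz [20] obtain the first-order zero-rate expansion for Gaussian mixture sources. Analogous onset questions for the information bottleneck appear in [14, 21]. To our knowledge, Theorem 1 and the limits for arbitrary contact sets in Theorems 2 and 3 are new.

**Mixture asymptotics and techniques.** The normalisation in Lemma 2(2)–(3), and the Gaussian maximisation in (5), follow the approach to likelihood ratios in mixtures of [2, 7]. That theory treats a correctly specified null at $\alpha=1$, where $h\equiv0$. Here $h$ selects the contact set and contributes the last two terms of (4), while (7) supplies coercivity. The measure $\Lambda$ is a directional version of the canonical measure of an infinitely divisible law [10]. Lemma 3 is a Lyapunov–Schmidt reduction, and Lemma 4 is a Γ-convergence statement [4]. The quartic potential and the scale $N^{-1/4}$ in Theorem 3 parallel the critical Curie–Weiss model [6].
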